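# Hardness of Fractional Binary Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Panigrahy, Rahimi and Woodruff showed how to approximate a binary $m\times n$ matrix by a sum of $k$ binary rank-one matrices, within a constant factor of the optimal Frobenius error, in $2^{O(k^2\log k)}\mathrm{poly}(mn)$ time. In the display application behind their work, $1/k$ is the brightness. We ask whether the result survives when the rank-one terms carry nonnegative weights of total at most $T$. This gives brightness $1/T$ and makes the problem convex.

The result survives for every fixed $T<4$: we give a polynomial-time constant-factor approximation for Frobenius error. For every fixed $T\ge 2^{20}$, we prove that achieving any constant factor is NP-hard, even if the algorithm may spend total weight $\max\{T,2^{T^{1/3}/8}\}$. The lower bound holds for every entrywise $\ell_p$ error with $p$ finite. Finally, for every $c\ge1$ and all sufficiently large fixed $T$, it is NP-hard to tell whether a bipartite graph has fractional biclique partition number at most $T$ or more than $T^c$.

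## 1. Introduction

A *rectangle* is a matrix $uv^\top$ with $u$ and $v$ binary vectors. *Binary Matrix Factorization* (BMF) over the integers asks for a sum of $k$ rectangles that is closest to a given $A\in\{0,1\}^{m\times n}$. The zero-error case asks to partition the edges of a bipartite graph into $k$ bicliques.

We study the fractional version. Define the *length* of a nonnegative matrix $X$ by
$$\mathrm{len}(X)=\min\Big\{\sum_R\tau_R\;:\;X=\sum_R\tau_RR,\ \ \tau_R\ge0\Big\},$$
where $R$ ranges over rectangles. In *fractional BMF with budget $T$*, the goal is to attain
$$\mathrm{OPT}_T(A)=\min\{\|X-A\|_F^2:\ \mathrm{len}(X)\le T\}.$$
When $T=k$ is an integer, the feasible set is exactly the convex hull of the feasible set of BMF. For binary $A$, $\mathrm{len}(A)$ is the fractional biclique partition number, or fractional binary rank (Watts, 2006; Ghosal & Karrenbauer, 2025).

Biclique partition is NP-hard when $k$ is part of the input (Jiang & Ravikumar, 1993), but BMF is tractable for fixed $k$. Chandran et al. (2016) solve the zero-error case in $2^{O(k^2)}\mathrm{poly}(mn)$ time. Kumar et al. (2019) obtain a constant-factor approximation in $2^{O(k^2\log k)}\mathrm{poly}(mn)$ time, and Velingker et al. (2023) reduce the factor to $1+\epsilon$ in singly exponential time.

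Less is known about the fractional version. Ghosal & Karrenbauer (2025) compute $\mathrm{len}(A)$ by column generation. Membership in the related correlation polytope is NP-complete (Pitowsky, 1991), but the inputs there have fractional entries. We know of no earlier hardness result for binary inputs at a constant budget.

### 1.1. Our contributions

Our main result is that the guarantee of Kumar et al. does not extend to the convex hull, even with an exponential loss in the budget. Fix $T\ge2^{20}$ and $C\ge1$. It is NP-hard to find $X$ with
$$\mathrm{len}(X)\le\max\{T,\,2^{T^{1/3}/8}\}\qquad\text{and}\qquad\|X-A\|_F^2\le C\cdot\mathrm{OPT}_T(A)$$
(Theorem 6). Unless $\mathrm P=\mathrm{NP}$, this excludes every approximation ratio $g(T)$ in time $(mn)^{f(T)}$. Randomized algorithms are excluded unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for entrywise $\ell_p$ error with $0\le p<\infty$ (Theorem 7).

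If the budget may grow only polynomially, no finite ratio is possible. For every $c\ge1$ and all sufficiently large fixed $T$, it is NP-hard to distinguish $\mathrm{len}(A)\le T$ from $\mathrm{len}(A)>T^c$ (Theorem 9).

We also determine how far the clustering step of Kumar et al. extends. It yields a constant-factor approximation for Frobenius error for every fixed $T<4$, and it fails at $T=4$ (Theorem 11 and Remark 12).

These lower bounds concern fractional BMF. They do not address the best running time for ordinary BMF.

### 1.2. The display application

Kumar et al. use BMF to drive passive OLED displays. Such a display lights one rectangle at a time, and the viewer sees the time average. If $k$ rectangles share a frame equally, the image appears at brightness $1/k$.

The rectangles need not share the frame equally. Showing $R$ for a $\tau_R/T$ fraction of the frame displays $\sum_R\tau_RR$ at brightness $1/T$, using the same binary drivers. Minimizing total addressing time has been studied by Eisenbrand et al. (2007) and by Karrenbauer (2009), who gives hardness results for an integer programming approach.

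The gain can be unbounded. Let $J$ be the all-ones matrix. For $n\ge2$, the $n\times n$ matrix $J-I$ has rank $n$, so exact BMF is no brighter than row-by-row rendering. But $J-I=4\,\mathbf E[u(\mathbf 1-u)^\top]$ for a uniformly random binary $u$, so brightness $1/4$ is attainable.

Analog drivers give nothing further, since $uv^\top$ has length at most $1$ whenever $u$ and $v$ have entries in $[0,1]$. Thus fractional BMF describes the best image available at a given brightness in this model, and our lower bounds apply to both kinds of driver.

## 2. Technical overview

Both of our reductions have the following form.

**Input:** a hard instance of a constraint satisfaction or coloring problem.
**Output:** a square binary matrix $A$.

1. Write the instance as a list of conjunctions of $t$ literals. In the YES case, a few assignments together satisfy all or almost all of them. In the NO case, each assignment satisfies very few.
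2. Make many copies of each variable, and use linear forms over a finite field to decide which copies each conjunction reads.
3. Output the matrix recording which pairs of conjunctions are compatible.

Steps 1 and 3 are standard. The matrix is that of Feige et al. (1996), and the use of its diagonal goes back to Orlin (1977). The diagonal entries inside an all-ones rectangle correspond to simultaneously satisfiable conjunctions. So in the NO case, covering the diagonal is expensive.

The difficulty is the YES case. The assignments cover the diagonal, but every other compatible pair must also receive weight exactly one. Passing from covers to partitions is a known obstacle: Parnas (2026) reports that the hardness result of Chalermsook et al. (2014) holds only for covers.

Step 2 overcomes it. After this step, two conjunctions read the same copy in at most one position, and a random linear hash isolates that position. This produces all off-diagonal entries *exactly*, with length $O(t^3)$, on every instance. Only the diagonal depends on whether the instance is YES or NO. A discrepancy bound shows that the copies barely help an assignment. Our use of sets that meet in at most one point is inspired by an example of Balla et al. (2025).

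For $T<4$, we show that a matrix of length $T$ cannot fit either of two long triangular patterns. A recursive splitting of the columns then gives a good clustering.

## 3. Fractional BMF with Frobenius norm error

We use the following theorem as a black box. For $q=2^\ell\ge4$, let $\mathcal H\subseteq\mathbb F_2^{q-1}$ be the Hadamard code, whose $q$ words list the values of the linear functions on $\mathbb F_2^\ell\setminus\{0\}$. An *$\mathcal H$-instance* has disjoint sets $V_1,\dots,V_{q-1}$ of Boolean variables and constraints of the form
$$(v_1,\dots,v_{q-1})\in b+\mathcal H,\qquad v_i\in V_i,\quad b\in\mathbb F_2^{q-1}.$$

**Theorem 1 (Chan (2016))** *For every such $q$ and every $\epsilon>0$, it is NP-hard to distinguish $\mathcal H$-instances in which some assignment satisfies at least a $1-\epsilon$ fraction of the constraints from those in which every assignment satisfies at most a $q/2^{q-1}+\epsilon$ fraction.*

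Chan's constraints are weighted. Rounding the weights and repeating constraints gives the form above.

The next fact is immediate, since the entrywise product $\circ$ of two rectangles is a rectangle.

**Fact 2** *Length is subadditive and positively homogeneous, and $\mathrm{len}(X\circ Y)\le\mathrm{len}(X)\,\mathrm{len}(Y)$. If $R$ is a random rectangle, then $\mathrm{len}(\mathbf E[R])\le1$.*

A *$t$-system* consists of disjoint variable sets $V_1,\dots,V_t$, called parts, and a list of *clauses*. Each clause is a conjunction of one literal from each part. We use three notions.

- The *value* $\mathrm{val}$ is the largest fraction of clauses satisfied by one assignment.
- The system is *$(K,\epsilon)$-coverable* if there are $K$ assignments such that at most an $\epsilon$ fraction of the clauses are satisfied by none of them.
- The *compatibility matrix* is indexed by pairs of clauses. It has a $0$ where the two clauses contain opposite literals, and a $1$ elsewhere, including on the diagonal.

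We can pad a system with a new part whose single variable occurs positively in every clause. This changes neither value nor coverability.

**Lemma 3** *Fix a power of two $q\ge2$, let $t=q+1$, and fix $0<\gamma\le1$. From a $t$-system $\Phi$ one can compute in polynomial time a $t$-system $\Psi$, with compatibility matrix $A$, such that*

1. $\mathrm{val}(\Psi)\le2\,\mathrm{val}(\Phi)+\gamma$,
2. *if $\Phi$ is $(K,\epsilon)$-coverable, then $\Psi$ is $(K,4\epsilon)$-coverable, and*
3. $\mathrm{len}(A-I)\le8t^3$.

**Proof:** Let $\Phi$ have $M$ clauses and let $\mu=\lceil\log_2M\rceil$. List the clauses as $(\phi_w)_{w\in\mathbb F_2^\mu}$, each appearing once or twice. A $\beta$ fraction of the clauses then occupies at most a $2\beta$ fraction of the indices.

Let $\mathbb F$ be the smallest extension of $\mathbb F_q$ with
$$|\mathbb F|\ge t\,(2^\mu/\gamma)^{2^t}.$$
Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2^\mu$, and put $W=\mathbb F^t$. Let $a_1,\dots,a_t$ be pairwise non-proportional nonzero linear forms in two variables over $\mathbb F_q$. As $t=q+1$, every nonzero form is proportional to one of them. We apply these forms to pairs of elements of any $\mathbb F_q$-vector space.

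For $L=(x,y)\in W^2$, define
$$z_j(L)=a_{j+1}(x_j,y_j),\qquad g(L)=\pi\big(z_1(L)\cdots z_t(L)\big),$$
where $a_{t+1}=a_1$. The $i$th part of $\Psi$ is $V_i\times W$. There is one clause for each $L\in W^2$. It is obtained from $\phi_{g(L)}$ by replacing its variable $v\in V_i$ with $(v,a_i(L))$ for each $i$, keeping the signs. Since $t$ and $\gamma$ are fixed, this takes polynomial time.

*A discrepancy bound.* Let $L$ be uniform, and let $E$ be an event of the form "$a_i(L)\in S_i$ for all $i$", where $S_i\subseteq W$. We claim that for every $w$,
$$\Pr[g(L)=w\text{ and }E]\le2^{-\mu}(\Pr[E]+\gamma).\tag{1}$$

Condition on $a_j(x_j,y_j)$ for every $j$. Then $z_1,\dots,z_t$ are independent and uniform in $\mathbb F$, they determine $L$, and $a_i(L)$ does not depend on $z_i$. Thus $1_E$ is a product of $t$ functions bounded by $1$, the $i$th of which does not depend on $z_i$.

Let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Applying Cauchy–Schwarz once per variable, as in Babai et al. (1992), gives
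$$\big|\mathbf E_z[\psi(z_1\cdots z_t)1_E]\big|^{2^t}\le\mathbf E_{z^0,z^1}\prod_{\omega\in\{0,1\}^t}\psi\big(z_1^{\omega_1}\cdots z_t^{\omega_t}\big)=\mathbf E\,\psi\Big(\prod_{j}(z_j^0+z_j^1)\Big)\le\frac t{|\mathbb F|}.$$
Here $z^0,z^1$ are independent copies of $z$. The last step holds because averaging over the final factor gives zero unless an earlier factor vanishes.

Hence $|\mathbf E[\psi(z_1\cdots z_t)1_E]|\le\gamma2^{-\mu}$, also after removing the conditioning. Expand the indicator of $g(L)=w$ in the characters of $\mathbb F_2^\mu$. The trivial character contributes $2^{-\mu}\Pr[E]$. Every other character composes with $\pi$ to a nontrivial $\psi$, so together they contribute at most $\gamma2^{-\mu}$. This proves (1).

*Property 1.* Let $F$ be an assignment for $\Psi$. Each $L$ gives an assignment for $\Phi$, namely $F_L(v)=F(v,a_i(L))$ for $v\in V_i$. The event $E_w$ that $F_L$ satisfies $\phi_w$ has the form required in (1). So the fraction of clauses satisfied by $F$ is
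$$\sum_w\Pr[g(L)=w\text{ and }E_w]\le\mathbf E_L\Pr_w[F_L\text{ satisfies }\phi_w]+\gamma\le2\,\mathrm{val}(\Phi)+\gamma.$$

*Property 2.* Extend each of the $K$ assignments to $\Psi$ by giving $(v,a)$ the value of $v$. Clause $L$ is then covered exactly when $\phi_{g(L)}$ is. At most a $2\epsilon$ fraction of the indices $w$ are uncovered. By (1), each has probability at most $2\cdot2^{-\mu}$.

*Property 3.* Regard $W$ as a vector space over $\mathbb F_q$. For $L\ne L'$, consider the two components of $L'-L$. If they are linearly dependent, then $a_i(L)=a_i(L')$ for exactly one $i$, and we say that $L$ and $L'$ *meet at $i$*. Otherwise there is no such $i$, and we call them *skew*. Skew clauses are compatible. Clauses meeting at $i$ can have opposite literals only in part $i$.

Choose a uniform $\mathbb F_q$-linear map $\lambda:W\to\mathbb F_q$ and a uniform $u\in\mathbb F_q^2$, and put
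$$H(x,y)=(\lambda(x),\lambda(y))+u.$$
Let $D_i\subseteq\mathbb F_q^2$ be the kernel of $a_i$. The value $H(L)$ is uniform and independent of $H(L')-H(L)$. That difference is uniform on $\mathbb F_q^2$ for a skew pair, and uniform on the line $D_j$ for a pair meeting at $j$.

Independently, choose $S\subseteq W$ by including each point with probability $q/t$, and toss a fair coin for each literal of $\Psi$. A literal and its negation get separate coins. Write $\sigma_i(L)$ for the $i$th literal of clause $L$. The random rectangle $R_i$ has

- as rows, those $L$ with $H(L)=0$, $a_i(L)\in S$, and heads on $\sigma_i(L)$;
- as columns, those $L'$ with $H(L')\in D_i\setminus\{0\}$, $a_i(L')\in S$, and tails on $\neg\sigma_i(L')$.

We compute the probability that $R_i$ contains $(L,L')$. If $L=L'$, or the pair meets at $j\ne i$, the conditions on $H$ make it zero. If the pair meets at $i$ and is incompatible, the coin makes it zero. If the pair meets at $i$ and is compatible, it is
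$$\frac1{q^2}\cdot\frac{q-1}q\cdot\frac qt\cdot\frac14=\frac{q-1}{4q^2t}=:\kappa.$$
If the pair is skew, it is
$$\frac1{q^2}\cdot\frac{q-1}{q^2}\cdot\frac{q^2}{t^2}\cdot\frac14=\frac\kappa t.$$
Therefore $\sum_{i=1}^t\mathbf E[R_i]=\kappa(A-I)$. By Fact 2,
$$\mathrm{len}(A-I)\le\frac t\kappa=\frac{4q^2t^2}{q-1}\le8t^3.\qquad\blacksquare$$

In the next two lemmas, $\Psi$ and $A$ are as in Lemma 3, and $N$ is the number of clauses of $\Psi$. We first restore the diagonal in the YES case.

**Lemma 4** *If $\Psi$ is $(K,\epsilon)$-coverable, then some binary $X$ with $\mathrm{len}(X)\le2K+20t^3$ differs from $A$ in at most $\epsilon N$ entries.*

**Proof:** Partition the covered clauses into classes $P_1,\dots,P_K$, each satisfied by one assignment. Make each uncovered clause a class of its own. Let $\Pi$ be the binary matrix indicating pairs in the same class.

Send each class to either the row side or the column side by a fair coin. The resulting rectangle has expectation $(J-\Pi)/4$. Hence $Y=\frac12J+\frac12(J-\Pi)$ has length at most $5/2$. It equals $1/2$ within a class and $1$ between classes.

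Let $u_j$ be the indicator of a uniformly random subset of $P_j$, and set
$$X=2\sum_{j=1}^K\mathbf E[u_ju_j^\top]+Y\circ(A-I).$$
Two distinct clauses in one class are compatible, and their entry is $\frac12+\frac12=1$. Between classes, $X$ equals $A$. A diagonal entry is $1$ if its clause is covered and $0$ otherwise. Finally, $\mathrm{len}(X)\le2K+\frac52\cdot8t^3$. ∎

In the NO case, we must also exclude solutions that spread small errors over many zeros of $A$.

**Lemma 5** *Suppose $\mathrm{val}(\Psi)\le\delta\le1/4$, and let $\Lambda=t^2/\delta$. There is a nonnegative matrix $\Omega$, with entries at most $\Lambda$ and total sum at most $\Lambda N$, such that every $X$ with $\mathrm{len}(X)\le1/(4\delta)$ satisfies*
$$\sum_{L,L'}\Omega_{L,L'}\,|X_{L,L'}-A_{L,L'}|\ge N/2.\tag{2}$$

**Proof:** For each variable $v$ that occurs in $\Psi$, let $P_v^+$ and $P_v^-$ be the clauses containing it positively and negatively. Put $d_v=|P_v^+|+|P_v^-|$, so $\sum_vd_v=tN$. Define the linear functional
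$$\Gamma(X)=\sum_v\frac1{d_v}\sum_{L\in P_v^+,\ L'\in P_v^-}X_{L,L'}.$$
It involves only positions where $A$ is zero.

Let $R$ be a rectangle and $S=\{L:R_{L,L}=1\}$, so that $R$ contains $S\times S$. Put $m_v=\min(|S\cap P_v^+|,|S\cap P_v^-|)$. Setting each variable by majority over $S$ violates at most $\sum_vm_v$ clauses of $S$. Hence $\sum_vm_v\ge|S|-\delta N$. With $\beta=2\delta/t$,
$$\Gamma(R)\ge\sum_v\frac{m_v^2}{d_v}\ge\sum_v(2\beta m_v-\beta^2d_v)\ge2\beta\,(|S|-2\delta N).$$
That is, $\mathrm{tr}(R)\le2\delta N+\frac t{4\delta}\Gamma(R)$. Summing over a decomposition of $X$ gives
$$\mathrm{tr}(X)\le\frac N2+\frac t{4\delta}\Gamma(X).$$
Since $\mathrm{tr}(A)=N$ and $\Gamma(A)=0$,
$$\frac N2\le\mathrm{tr}(A-X)+\frac t{4\delta}\Gamma(X-A).$$
This gives (2), with $\Omega$ the coefficient matrix of $\mathrm{tr}+\frac t{4\delta}\Gamma$. Each coefficient of $\Gamma$ is at most $t$, and the coefficients sum to at most $\sum_vd_v/4=tN/4$. The bounds on $\Omega$ follow. ∎

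We now choose the parameters. Given $T\ge2^{20}$, let $q$ be the largest power of two with $32q^3\le T$. Then $q\ge32$ and $T<256q^3$, so
$$T':=\max\{T,\,2^{T^{1/3}/8}\}\le2^{q-6}.$$
Let $t=q+1$, $\delta=2^{4-q}$ and $\Lambda=t^2/\delta$. Thus $T'\le1/(4\delta)$.

Take an instance from Theorem 1 with $\epsilon\le2^{1-q}$. For each constraint and each $h\in\mathcal H$, form the clause "$v_i=b_i+h_i$ for all $i$". Pad with two parts to get a $t$-system $\Phi$, and apply Lemma 3 with $\gamma=2^{3-q}$.

In the YES case, take an assignment satisfying a $1-\epsilon$ fraction of the constraints. For each $h\in\mathcal H$, shift it by adding $h_i$ to every variable of $V_i$. These $q$ assignments cover every clause that comes from a satisfied constraint. So $\Phi$ is $(q,\epsilon)$-coverable. By Lemmas 3 and 4, some binary $X$ of length at most $2q+20(q+1)^3\le T$ differs from $A$ in at most $4\epsilon N$ entries.

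In the NO case, an assignment satisfies one of the $q$ clauses of each constraint that it satisfies, and no other clauses. So $\mathrm{val}(\Phi)\le2^{1-q}+\epsilon/q\le2^{2-q}$, and $\mathrm{val}(\Psi)\le\delta$. In Lemma 5 we have $\|\Omega\|_F^2\le\Lambda^2N$. By (2) and Cauchy–Schwarz,
$$\mathrm{OPT}_{T'}(A)\ge\frac N{4\Lambda^2}.$$

Since $\Lambda$ does not depend on $\epsilon$, we may also take $\epsilon<1/(16C\Lambda^2)$. With $\theta=4\epsilon$, we have proved the following.

**Theorem 6** *For all constants $T\ge2^{20}$ and $C\ge1$, there is $\theta>0$ such that, given an $N\times N$ binary matrix $A$, it is NP-hard to distinguish*
$$\mathrm{OPT}_T(A)\le\theta N\qquad\text{from}\qquad\mathrm{OPT}_{T'}(A)>C\theta N,$$
*where $T'=\max\{T,2^{T^{1/3}/8}\}$.*

## 4. Extension to $p$-norm error

Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\varphi(0)=0$ and $\varphi(x)>0$ for $x>0$. Measure error by $\sum_{i,j}\varphi(|X_{i,j}-A_{i,j}|)$. This includes $\|X-A\|_p^p$ for $0<p<\infty$, as well as the number of incorrect entries.

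We keep the same reduction. In the YES case, the error is at most $4\epsilon N\varphi(1)$.

In the NO case, let $\mathrm{len}(X)\le T'$. Entries of $|X-A|$ smaller than $1/(4\Lambda)$ contribute at most $N/4$ to (2). Every entry of $|X-A|$ is at most $1/(4\delta)$, so each remaining entry contributes at most $\Lambda/(4\delta)$. There are therefore at least $\delta N/\Lambda$ remaining entries, and the error is at least
$$\frac{\delta N}{\Lambda}\,\varphi\Big(\frac1{4\Lambda}\Big).$$
The coefficient of $N$ is again independent of $\epsilon$.

**Theorem 7** *Theorem 6 holds for every fixed loss $\varphi$ as above, with $\theta$ also depending on $\varphi$. In particular, it holds for entrywise $\ell_p$ error with $0\le p<\infty$.*

## 5. Fractional biclique partition

For zero error we need systems that are covered completely. We obtain them from the following result, whose independent-set formulation is recorded by Mastrolilli & Svensson (2011).

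**Theorem 8 (Khot (2001))** *For every $b\ge1$ there are constants $K\ge2$ and $d$ such that, given a graph of maximum degree $d$, it is NP-hard to tell whether it is $K$-colorable or every independent set contains at most a $K^{-b}$ fraction of its vertices.*

Fix $c\ge1$, and take such a graph with $b=2c+1$. Properly color its edges with $2d$ colors, greedily. Give the two ends of each edge opposite signs.

Form a $2d$-system whose $i$th part consists of the edges of color $i$ and one dummy variable. There is a clause for each vertex. In part $i$ it contains the incident edge of color $i$, with the sign of that vertex. If there is no such edge, it contains the dummy variable positively. A set of clauses is simultaneously satisfiable exactly when its vertices are independent.

Take $r$ copies of this system on disjoint variables. Let $\Phi$ consist of all conjunctions of one clause from each copy, padded to $t=q+1\le4dr$ parts with $q$ a power of two. In the YES case, $\Phi$ is $(K^r,0)$-coverable. In the NO case, $\mathrm{val}(\Phi)\le K^{-br}$. Apply Lemma 3 with $\gamma=K^{-br}$.

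In the YES case, Lemma 4 gives, for all large $r$,
$$\mathrm{len}(A)\le2K^r+20(4dr)^3\le3K^r.$$

In the NO case, consider a rectangle with positive weight in a decomposition of $A$. Its diagonal entries index pairwise compatible clauses, which are simultaneously satisfiable. Its trace is therefore at most $\mathrm{val}(\Psi)N\le3K^{-br}N$. As $\mathrm{tr}(A)=N$, we get $\mathrm{len}(A)\ge K^{br}/3$.

Given a large constant $T$, let $r$ be the largest integer with $3K^r\le T$. Then $T<3K^{r+1}\le K^{2r}$, and so $T^c<K^{2cr}\le K^{br}/3$.

**Theorem 9** *For every $c\ge1$ and every sufficiently large constant $T$, it is NP-hard to distinguish binary matrices with $\mathrm{len}(A)\le T$ from those with $\mathrm{len}(A)>T^c$. Hence it is NP-hard to approximate fractional BMF with budget $T$ within any finite ratio, even using budget $T^c$.*

## 6. Budgets below four

The algorithm of Kumar et al. (2019) begins by clustering $A$. This is justified because a sum of $k$ rectangles has at most $2^k$ distinct rows and columns. A matrix of bounded length can have arbitrarily many, so a different argument is needed.

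The proof below is a noise-tolerant form of the unavoidable-pattern arguments for set systems (Balogh & Bollobás, 2005). The constant $1/4$ in it also appears in Trotter & Winkler (1998).

**Lemma 10** *For every $T<4$ there is an integer $s$ such that every binary $A$ admits a binary $B$ with at most $4^s$ distinct columns and $\|A-B\|_F^2\le2s^5\,\mathrm{OPT}_T(A)$.*

**Proof:** Choose $s=2^\ell\ge8$ large enough that
$$1-s^{-2}>\frac1s+\frac T4\big(1+\ell^{-1/2}\big)^2.\tag{3}$$
Let $X$ be optimal, and *mark* the entries where $|X-A|>s^{-2}$. The number $\eta$ of marked entries is at most $s^4\,\mathrm{OPT}_T(A)$.

For $b\in\{0,1\}$, a *$b$-chain* of size $h$ consists of rows $r_1,\dots,r_h$ and columns $c_1,\dots,c_h$ with the following property. For $i\le j$, the entry $A_{r_i,c_j}$ is unmarked, and it equals $b$ if $i=j$ and $1-b$ if $i<j$. We claim that no chain has size $s$. Suppose one does, and let $Y$ be the corresponding $s\times s$ submatrix of $X$. Then $\mathrm{len}(Y)\le T$.

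Suppose $b=1$. A rectangle containing $j$ diagonal entries contains at least $\binom j2\ge j-1$ entries above the diagonal. Hence
$$T\ge\mathrm{tr}(Y)-\sum_{i<j}Y_{i,j}\ge s-\binom{s+1}2s^{-2}\ge s-1,$$
a contradiction.

Suppose $b=0$. Pick a uniform size among $2,4,\dots,2^\ell$, and a uniform dyadic interval of that size in $\{1,\dots,s\}$. Pick $i$ uniformly in its left half and $j$ uniformly in its right half. Then $\mathbf E[Y_{i,j}]\ge1-s^{-2}$.

Consider a rectangle that avoids the diagonal, with row set $P$. Let $x$ and $y$ be the densities of $P$ in the two halves, and put $\zeta=(x-y)/2$. Given the interval, the rectangle contains $(i,j)$ with probability at most $x(1-y)\le(\frac12+\zeta)^2$.

The mean values of $\zeta^2$ at the $\ell$ sizes sum to the variance of $1_P$, so $\mathbf E[\zeta^2]\le1/(4\ell)$. The rectangle thus contains $(i,j)$ with probability at most $\frac14(1+\ell^{-1/2})^2$. The rectangles that meet the diagonal have total weight at most $\mathrm{tr}(Y)\le1/s$. So $\mathbf E[Y_{i,j}]$ is at most the right side of (3), a contradiction. This proves the claim.

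We build $B$ recursively, starting with the set $Q$ of all columns. Call a row *mixed* if it has both an unmarked $0$ and an unmarked $1$ in $Q$. Let $z_Q$ be a binary column that agrees, in every row that is not mixed, with all unmarked entries of that row in $Q$.

If no row is mixed, replace every column of $Q$ by $z_Q$. Otherwise, let $r$ be a mixed row with the fewest marked entries in $Q$. Replace the columns marked in row $r$ by $z_Q$. Recurse on $Q_0$ and $Q_1$, where $Q_b$ holds the columns of $Q$ with an unmarked $b$ in row $r$.

This step changes unmarked entries only in mixed rows. By the choice of $r$, their number is at most the number of marked entries in $Q$.

A $(1-b)$-chain with columns in $Q_b$ can be extended at the front by row $r$ and any column of $Q_{1-b}$. So the sum of the largest $0$-chain size and the largest $1$-chain size decreases with each recursive call. The recursion therefore has at most $2s-1$ levels and fewer than $4^s$ nodes.

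The sets at each level are disjoint. Hence at most $(2s-1)\eta$ unmarked entries change, along with at most $\eta$ marked ones. ∎

For the algorithm, run the constant-factor $4^s$-means approximation of Kanungo et al. (2004) on the columns of $A$. Round the centers to the nearest binary vectors, which multiplies the cost by at most $4$. By Lemma 10, this gives a binary $A'$ with at most $4^s$ distinct columns and
$$\|A-A'\|_F^2=O(s^5)\,\mathrm{OPT}_T(A).$$

The matrix $A'$ also has boundedly many distinct rows. Its classes of equal rows and columns divide it into boundedly many blocks. Averaging a matrix over these blocks does not increase its distance to $A'$. It also turns each rectangle into a convex combination of rectangles that are unions of blocks.

We can therefore find an optimal $X'$ for $A'$ by solving a convex quadratic program with boundedly many variables. If $X^*$ is optimal for $A$, the triangle inequality gives
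$$\|A-X'\|_F\le2\|A-A'\|_F+\|A-X^*\|_F.$$

**Theorem 11** *For every fixed rational $T<4$, there are a constant $C_T$ and a randomized polynomial-time algorithm that, given a binary $A$, finds with high probability a matrix $X$ with $\mathrm{len}(X)\le T$ and $\|X-A\|_F^2\le C_T\,\mathrm{OPT}_T(A)$.*

**Remark 12** Lemma 10 fails at $T=4$. The $n\times n$ matrix $J-I$ has $\mathrm{OPT}_4=0$, and it has $n$ distinct rows and $n$ distinct columns.

## 7. Conclusions

Constant-factor BMF is tractable when the number of rectangles is fixed. We showed that it remains tractable when only their total weight is fixed and below $4$. For large fixed total weight it is NP-hard, even with an exponential loss in the budget.

Two questions remain open. We do not know where in the range $4\le T\le2^{20}$ hardness begins. We also do not know whether, for every fixed $T$, some larger budget $f(T)$ permits a constant-factor approximation in polynomial time.
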